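# A Short Proof of Normalized Cut Consistency for Densely Observed Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ren, Lin, Sang and Wang cluster densely observed curves through a Gaussian similarity graph on their B-spline coefficients. Their main theorem states that the minimum normalized cuts of the estimated and the noise-free coefficients differ by a quantity that tends to zero almost surely. We give a short, self-contained proof, consisting of a Riemann sum, a fourth moment and the triangle inequality. It uses neither exponential inequalities nor convergence of eigenvectors or clusters. We keep the original setting of regular grids, equally spaced knots, a fixed bandwidth and a fixed number of clusters. In this setting the proof needs only centered i.i.d. errors with a finite fourth moment and a sampling condition weaker than the original one.

*Key words and phrases:* B-spline; functional data analysis; normalized cut; spectral clustering; strong consistency.

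## 1. Introduction

A common way to cluster curves observed with noise is to fit each curve in a spline basis and then cluster the fitted coefficients. It is then natural to ask whether the noise left in the coefficients matters in large samples. Abraham et al. (2003) established consistency when the second stage is k-means, and Zambom et al. (2021) extended their approach to surfaces.

Ren, Lin, Sang and Wang (in press), hereafter RLSW, use spectral clustering in the second stage. The associated loss is the normalized cut of Shi and Malik (2000). Their main result, Theorem 2.2 of their paper, states that estimating the coefficients has an asymptotically negligible effect on the minimum of this loss. Theirs is the only earlier proof we know. As outlined at the start of their supplement, it rests on six lemmas. Bernstein's inequality and two further lemmas give a uniform rate for the coefficients. Three more lemmas rewrite the loss, prove convergence of the matrix of Laplacian eigenvectors, and prove convergence of the clusters. Convergence of the loss is deduced from these.

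In this article we compare the two losses directly, on all partitions at once. The $k$th roots of a cut and of a volume are $\ell^k$ norms of arrays whose entries are Lipschitz functions of the coefficients. The triangle inequality therefore bounds the change in the loss in terms of the largest coefficient error. The fourth moments of this bound are summable, which proves the theorem. The choice $k=1$ suffices under the assumptions of RLSW. The choice $k=4$ also removes their lower bound on the similarities, at no extra cost.

Several ingredients have precedents. Bubeck and von Luxburg (2009) studied minimizers of the normalized cut by controlling the objective uniformly over a class of partitions, for sampling error rather than measurement error. El Karoui and Wu (2014, Lemma 2.1) bounded the change in a normalized Laplacian by the entrywise change in the weights, assuming degrees of order $n$. The case $k=1$ of our Lemma 2 is the analogue for cuts. Our Lemma 1 is a classical bound for spline design matrices (see Zhou et al., 1998). We prove it in full, by the interval-by-interval method familiar from finite element mass matrices (Wathen, 1987). Summing fourth moments is Cantelli's device from the strong law of large numbers. Our contributions are the direct route to the theorem and the use of $k$th roots to dispense with the similarity bound.

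Section 2 describes the model and states the results, and Section 3 discusses their scope. Complete proofs follow in the Supplementary Materials at the end of the article.

## 2. Main results

Let $\eta_1,\dots,\eta_n$ be real-valued, possibly random, trajectories on $[0,1]$. We observe
$$
Y_{ij}=\eta_i(j/m_i)+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m_i,
$$
and write $m=\min_i m_i$. The grid sizes $m_i$ and the number of knots $N_s\ge1$ are deterministic and may depend on $n$. The spline order $p\geq 1$, the bandwidth $\iota>0$ and the number of clusters $Q$ are fixed, and $n\ge Q$. The norm $\|\cdot\|$ is Euclidean.

### 2.1 Curve recovery

Put $h=1/(N_s+1)$. Take interior knots $\tau_J=Jh$ for $1\le J\le N_s$, and boundary knots $\tau_{1-p}=\dots=\tau_0=0$ and $\tau_{N_s+1}=\dots=\tau_{N_s+p}=1$. For $1\le J\le N_s+p$, let $B_J$ be the B-spline of order $p$ with knots $\tau_{J-p},\dots,\tau_J$. We use only the following basic properties (de Boor, 1978, Chapter IX).

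- On $\mathcal I_\ell=(\tau_\ell,\tau_{\ell+1}]$, $0\le \ell\le N_s$, the functions $B_{\ell+1},\dots,B_{\ell+p}$ are polynomials of degree less than $p$, and the other $B_J$ vanish.
- The span of the $B_J$ contains all polynomials of degree less than $p$.
- The values of a B-spline are unchanged when its argument and its knots are translated or rescaled together.

Let $X_i$ be the $m_i\times(N_s+p)$ matrix with entries $B_J(j/m_i)$. Let $\mathbf Y_i$, $\boldsymbol\eta_i$ and $\boldsymbol\epsilon_i$ be the vectors with entries $Y_{ij}$, $\eta_i(j/m_i)$ and $\epsilon_{ij}$. The estimated and the noise-free coefficients are
$$
\widehat\beta_i=(X_i^\top X_i)^{-1}X_i^\top\mathbf Y_i,\qquad
\beta_i=(X_i^\top X_i)^{-1}X_i^\top\boldsymbol\eta_i. \tag{2.1}
$$
RLSW introduce $\widehat\beta_i$ under the assumption that $\eta_i$ belongs to the spline space. In that case $\beta_i$ is exactly the coefficient vector of $\eta_i$. Definition (2.1) also makes sense for any other trajectory, and Remark 2.1 treats other choices of target.

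### 2.2 The normalized cut

Define similarities and degrees by
$$
\omega_{ij}=\exp\{-\|\beta_i-\beta_j\|^2/(2\iota^2)\},\qquad d_i=\sum_{j=1}^n\omega_{ij}.
$$
Note that $d_i\ge\omega_{ii}=1$. We identify a cluster with its set of indices $S\subseteq\{1,\dots,n\}$, and put
$$
\operatorname{cut}(S,\overline S)=\sum_{i\in S}\sum_{j\notin S}\omega_{ij},\qquad
\operatorname{vol}(S)=\sum_{i\in S}d_i .
$$
The loss of a partition $\Pi=\{SC_1,\dots,SC_Q\}$ into $Q$ nonempty clusters is
$$
\mathcal N_{\rm cut}(\Pi)=\sum_{q=1}^Q\frac{\operatorname{cut}(SC_q,\overline{SC_q})}{\operatorname{vol}(SC_q)}.
$$
Hats denote the same quantities computed from the $\widehat\beta_i$. Let $\Pi^\star$ and $\widehat\Pi^\star$ be any minimizers of $\mathcal N_{\rm cut}$ and $\widehat{\mathcal N}_{\rm cut}$, respectively. Finally, set
$$
\delta_n=\max_{1\le i\le n}\|\widehat\beta_i-\beta_i\|,\qquad
\Delta_n=\max_\Pi\big|\widehat{\mathcal N}_{\rm cut}(\Pi)-\mathcal N_{\rm cut}(\Pi)\big|.
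$$

### 2.3 Theoretical results

We make two assumptions.

**Assumption 2.1.** For each $n$, the $\epsilon_{ij}$ are i.i.d. copies of a fixed variable $\epsilon$ with $\mathrm E\epsilon=0$ and $\mathrm E\epsilon^4<\infty$.

**Assumption 2.2.** $\sum_n n^2N_s^4m^{-2}<\infty$.

Both follow from the hypotheses of RLSW. They require centered errors with moments of every order. They also require $N_s^3n^2m^{-1}\log m\to0$ with $m\to\infty$. This gives $N_s^2/m=o(n^{-2})$, so the terms of our series are $o(n^{-2})$. We do not need their remaining assumptions: Hölder smoothness, uniqueness of the optimal clusters, and a positive lower bound on the $\omega_{ij}$.

The first theorem contains all that we need to know about the coefficients.

**Theorem 2.1.** *There are constants $C_0,C_1$, depending only on $p$, with the following property. If Assumption 2.1 holds and $m\ge C_0N_s$, then every $X_i^\top X_i$ is invertible and*
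$$
\mathrm E\delta_n^4\le C_1\,\mathrm E(\epsilon^4)\,nN_s^4m^{-2}.
$$

Assumption 2.2 forces $N_s/m\to0$, so (2.1) is well defined for all large $n$. The second theorem is the main result.

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, $\Delta_n\to0$ almost surely. Consequently, almost surely,*
$$
\lim_{n\to\infty}\big|\widehat{\mathcal N}_{\rm cut}(\widehat\Pi^\star)-\mathcal N_{\rm cut}(\Pi^\star)\big|=0
\quad\text{and}\quad
\lim_{n\to\infty}\big|\mathcal N_{\rm cut}(\widehat\Pi^\star)-\mathcal N_{\rm cut}(\Pi^\star)\big|=0. \tag{2.2}
$$

This contains Theorem 2.2 of RLSW. Their notation does not indicate whether the estimated clusters are scored with the estimated or the noise-free similarities, and (2.2) covers both cases.

**Remark 2.1.** When $\eta_i$ is not a spline, one may prefer to target the coefficients $\beta_i^\circ$ of some other approximating spline. Suppose these splines have uniform error at most $r_n$ for all $i\le n$, and that their similarities exceed a constant $c>0$, as in RLSW. The vector $X_i(\beta_i-\beta_i^\circ)$ is an orthogonal projection of $\boldsymbol\eta_i-X_i\beta_i^\circ$, so its norm is at most $\sqrt{m_i}\,r_n$. Lemma 1 below then gives $\|\beta_i-\beta_i^\circ\|\le r_n/\sqrt{\kappa h}$.

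By Lemma 2 with $k=1$, the losses based on $\beta_i$ and on $\beta_i^\circ$ differ by at most $4Qr_n/(c\iota\sqrt{\kappa h})$ on every partition. Hence Theorem 2.2 also holds for the targets $\beta_i^\circ$ whenever $N_sr_n^2\to0$ almost surely. This includes the usual approximation rate $r_n=O(N_s^{-p})$ with $N_s\to\infty$.

## 3. Discussion

Eigenvectors and optimal partitions can change abruptly near a tie, whereas the minimum value of the loss cannot. Working with the loss alone is therefore what removes the spectral analysis and the uniqueness assumption. Since Lemma 2 is deterministic, the proof applies unchanged to a data-driven bandwidth, provided it is bounded below by a positive constant and is used in both losses.

Like the statement of RLSW, Theorem 2.2 concerns dense observations and exact minimizers of the normalized cut. It does not assert that k-means applied to Laplacian eigenvectors finds a minimizer. For the output $\widetilde\Pi$ of that or any other algorithm, the definition of $\Delta_n$ gives
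$$
\mathcal N_{\rm cut}(\widetilde\Pi)-\mathcal N_{\rm cut}(\Pi^\star)
\le \widehat{\mathcal N}_{\rm cut}(\widetilde\Pi)-\widehat{\mathcal N}_{\rm cut}(\widehat\Pi^\star)+2\Delta_n .
$$
Under our assumptions, measurement error thus adds only a vanishing term to the optimization error of the algorithm.

## Supplementary Materials

### S1 Proof of Theorem 2.1

**Lemma 1.** *There are constants $C_0,\kappa>0$, depending only on $p$, such that $m_i\ge C_0N_s$ implies*
$$
\|X_ib\|^2\ge\kappa\, m_ih\,\|b\|^2\qquad\text{for all } b\in\mathbb R^{N_s+p}.
$$

*Proof.* Rescale $\mathcal I_\ell$ to $(0,1]$ by setting
$$
v_\ell(t)=\big(B_{\ell+1}(\tau_\ell+ht),\dots,B_{\ell+p}(\tau_\ell+ht)\big)^\top .
$$
The $p$ entries of $v_\ell$ span the polynomials of degree less than $p$, so they are linearly independent. Hence $M_\ell=\int_0^1v_\ell v_\ell^\top\,dt$ is positive definite.

The function $v_\ell$ is determined by the rescaled knots $(\tau_{\ell+r}-\tau_\ell)/h$, $1-p\le r\le p$, which are integers in $[-p,p]$. As $\ell$ and $N_s$ vary, only finitely many functions $v_\ell$ therefore occur. So all eigenvalues of all the $M_\ell$ are at least $2\kappa$, for some $\kappa>0$ depending only on $p$.

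The design points in $\mathcal I_\ell$ rescale to the set $T_\ell=(s\mathbb Z-\ell)\cap(0,1]$, where $s=1/(m_ih)\le 2/C_0$. For a polynomial $f$ and $s\le1$, the Riemann sum $s\sum_{t\in T_\ell}f(t)$ is within $s(3\sup_{[0,1]}|f|+\sup_{[0,1]}|f'|)$ of $\int_0^1f$. Apply this to the entries of the finitely many matrices $v_\ell v_\ell^\top$. If $C_0$ is large enough in terms of $p$, then $s\sum_{t\in T_\ell}v_\ell(t)v_\ell(t)^\top$ is within $\kappa$ of $M_\ell$ in operator norm, so its eigenvalues are at least $\kappa$.

Write $b_{(\ell)}=(b_{\ell+1},\dots,b_{\ell+p})^\top$. Every coordinate of $b$ occurs in some $b_{(\ell)}$, so
$$
\|X_ib\|^2=\sum_{\ell=0}^{N_s}\sum_{t\in T_\ell}\{v_\ell(t)^\top b_{(\ell)}\}^2
\ge\frac{\kappa}{s}\sum_{\ell=0}^{N_s}\|b_{(\ell)}\|^2\ge\kappa m_ih\|b\|^2. \qquad\square
$$

*Proof of Theorem 2.1.* Invertibility follows from Lemma 1. By (2.1), $\widehat\beta_i-\beta_i=A_i\boldsymbol\epsilon_i$ with $A_i=(X_i^\top X_i)^{-1}X_i^\top$. Since $A_iA_i^\top=(X_i^\top X_i)^{-1}$, Lemma 1 shows that each row $a$ of $A_i$ satisfies $\|a\|^2\le(\kappa mh)^{-1}$. The errors are independent and centered, so
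$$
\mathrm E\Big(\sum_ja_j\epsilon_{ij}\Big)^4
=\mathrm E(\epsilon^4)\sum_ja_j^4+3(\mathrm E\epsilon^2)^2\sum_{j\ne j'}a_j^2a_{j'}^2
\le3\,\mathrm E(\epsilon^4)\|a\|^4\le\frac{3\,\mathrm E\epsilon^4}{(\kappa mh)^2}.
$$
For $x\in\mathbb R^{N_s+p}$, the Cauchy–Schwarz inequality gives $\|x\|^4\le(N_s+p)\sum_Jx_J^4$. Therefore
$$
\mathrm E\delta_n^4\le\sum_{i=1}^n\mathrm E\|\widehat\beta_i-\beta_i\|^4
\le\frac{3n(N_s+p)^2\,\mathrm E\epsilon^4}{(\kappa mh)^2}.
$$
As $N_s+p\le2pN_s$ and $1/h\le2N_s$, we may take $C_1=48p^2/\kappa^2$. $\square$

### S2 Proof of Theorem 2.2

**Lemma 2.** *Let $\beta_i$ and $\widehat\beta_i$ be arbitrary vectors, and put $d_{\min}=\min_id_i$. For every $k\ge1$,*
$$
\Delta_n\le\frac{4Q\sqrt k}{\iota}\Big(\frac n{d_{\min}}\Big)^{1/k}\delta_n .
$$

*Proof.* The derivative of $t\mapsto\exp\{-t^2/(2k\iota^2)\}$ is at most $1/(\iota\sqrt k)$ in absolute value, because $|u|e^{-u^2/2}\le1$. The distances $\|\widehat\beta_i-\widehat\beta_j\|$ and $\|\beta_i-\beta_j\|$ differ by at most $2\delta_n$. Hence
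$$
\big|\widehat\omega_{ij}^{1/k}-\omega_{ij}^{1/k}\big|\le\theta:=\frac{2\delta_n}{\iota\sqrt k}.
$$

Fix a nonempty cluster $S$. Put $x=\operatorname{cut}(S,\overline S)^{1/k}$ and $y=\operatorname{vol}(S)^{1/k}$, and define $\widehat x,\widehat y$ likewise. Each of $x$ and $y$ is the $\ell^k$ norm of an array of at most $n|S|$ of the numbers $\omega_{ij}^{1/k}$. By the triangle inequality, $|\widehat x-x|$ and $|\widehat y-y|$ are at most $(n|S|)^{1/k}\theta$. Since $0\le\widehat x/\widehat y\le1$ and $y\ge(|S|d_{\min})^{1/k}$,
$$
\Big|\frac{\widehat x}{\widehat y}-\frac xy\Big|
=\frac{\big|(\widehat x-x)-(\widehat x/\widehat y)(\widehat y-y)\big|}{y}
\le2\Big(\frac n{d_{\min}}\Big)^{1/k}\theta .
$$
The cluster $S$ contributes $(\widehat x/\widehat y)^k$ and $(x/y)^k$ to the two losses. The map $u\mapsto u^k$ is $k$-Lipschitz on $[0,1]$, so these contributions differ by at most $2k(n/d_{\min})^{1/k}\theta$. Summing over the $Q$ clusters of any partition proves the lemma. $\square$

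*Proof of Theorem 2.2.* Choose $n_0\geq Q$ such that $m\ge C_0N_s$ for all $n\ge n_0$. Apply Lemma 2 with $k=4$ and $d_{\min}\ge1$, then Theorem 2.1 and Assumption 2.2:
$$
\mathrm E\sum_{n\ge n_0}\Delta_n^4
\le\Big(\frac{8Q}\iota\Big)^4\sum_{n\ge n_0}n\,\mathrm E\delta_n^4
\le\Big(\frac{8Q}\iota\Big)^4C_1\mathrm E(\epsilon^4)\sum_{n\ge n_0}\frac{n^2N_s^4}{m^2}<\infty .
$$
Thus $\sum_{n\geq n_0}\Delta_n^4$ is almost surely finite, and $\Delta_n\to0$ almost surely.

Two functions that differ everywhere by at most $\Delta_n$ have minima that differ by at most $\Delta_n$. This gives the first limit in (2.2). The second follows from the first, because $|\mathcal N_{\rm cut}(\widehat\Pi^\star)-\widehat{\mathcal N}_{\rm cut}(\widehat\Pi^\star)|\le\Delta_n$. $\square$
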